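# Playing the Matching-Shoulders Lob-Pass Game without Binary Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian, Lang and Pearlmutter (1994) showed that the matching shoulders lob-pass game can be played with $O(\log T)$ regret, using a noise-tolerant binary search. We obtain the same guarantee, under the same hypotheses, from a player who adjusts a single lob probability after each shot. One telescoping sum bounds the expected regret, and one exponential supermartingale gives the bound with high probability. The constants are explicit, and the bound holds at all times simultaneously.

## 1 Background

Abe and Takeuchi (1993) introduced the lob-pass game as a model of learning against an environment that adapts to the learner. On play $t=1,2,\dots$ we hit a lob ($x_t=1$) or a pass ($x_t=0$), and then see whether we have scored ($y_t=1$) or not ($y_t=0$). The opponent responds to the cumulative lob rate $r_t$, the fraction of lobs among our first $t-1$ shots. Thus

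$$r_{t+1}=r_t+\frac{x_t-r_t}{t},\tag{1}$$

where $r_1\in[0,1]$ is fixed by any convention. Given the past, a lob and a pass score with probabilities

$$f_L(r_t)=c-a\,r_t\qquad\text{and}\qquad f_P(r_t)=c-b\,(1-r_t)$$

respectively, where $0<a,b\le c\le 1$ are unknown. The shared constant $c$ expresses the matching shoulders condition $f_L(0)=f_P(1)$.

Put $s=a+b\le 2$. The payoff lines cross at $r^*=b/s$, at a height that we call $v$. Write $e_t=r_t-r^*$. Since $a=s(1-r^*)$ and $b=sr^*$, the shot $x_t$ scores with probability

$$\mu_t=v-s\,(x_t-r^*)\,e_t.\tag{2}$$

Let $V_T$ be the largest expected score in $T$ plays for a player who knows the payoff lines. Let $\mathrm E_t$ denote expectation given the first $t-1$ plays. The cumulative regret is

$$R_T=V_T-\sum_{t=1}^T \mathrm E_t\,y_t .$$

This random variable charges each play its expected cost, and its mean is $V_T$ minus our expected score. Section 4 covers the other natural ways of charging for a play. From now on all sums run over $1\le t\le T$, and $H_T=\sum 1/t\le 1+\ln T$.

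The main theorem of Kilian, Lang and Pearlmutter (1994, theorem 3.1) provides a player whose regret is $O(\log T)$ with probability tending to 1. It assumes that $r^*$ is bounded away from 0 and 1 and the slopes are bounded away from 0, and the player uses these bounds. We likewise assume that we are given $\epsilon,\sigma>0$ with

$$\epsilon\le r^*\le 1-\epsilon,\qquad s\ge\sigma.\tag{3}$$

Their proof simulates a comparison oracle by batches of plays, runs a randomized binary search whose interval can both shrink and grow, and controls the correlated costs of the queries by a charging argument. We reprove the theorem with a different player, for whom none of these steps is needed. We make no claim about their search procedure itself.

Among later papers on the game, Hiraoka and Amari (1998) treat nonparametric payoff curves, with regret an arbitrarily small power of $T$. Takeuchi, Abe and Amari (2000) give a range of bounds on expected regret under varying assumptions, the smallest of them logarithmic. We know these two papers only in summary and have not compared their proofs with ours. In the related setting of unknown matrix games, Maiti, Jamieson and Ratliff (2023) and Zhang (2026) obtain polylogarithmic regret by algorithms that estimate the payoff matrix and work in phases.

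Our tools come from online convex optimization. The closest precedent is Cutkosky (2019, section 3.1), who evaluates gradients at the running average of a learner's choices and adds a quadratic penalty centered at that average. Our update is a projected gradient step on such a penalized loss. The telescoping sum is that of Hazan, Agarwal and Kale (2007). The payoff estimate is the importance-weighted one familiar from Auer et al. (2002), and the use of curvature to absorb martingale fluctuations appears in Kakade and Tewari (2008). What we add is the observation that the lob-pass opponent does the averaging for us, and that the game's regret appears directly in the drift of the update, as equation (7) shows.

## 2 A Bound on the Informed Player

We first check that knowing the payoff lines is worth little more than $v$ points per play. We use lemma 5.1, a two-line calculation in the appendix that applies to any sequence moving by steps of order $1/t$.

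By (1), $e_{t+1}=e_t+(x_t-r_t)/t$, and $x_t-r_t=(x_t-r^*)-e_t$ has absolute value at most 1. So for every sequence of shots, lemma 5.1 gives

$$T e_{T+1}^2+\sum e_t^2\;\le\; H_T+2\sum (x_t-r^*)\,e_t.\tag{4}$$

The left side is nonnegative, so (2) yields $\sum\mu_t\le vT+sH_T/2\le vT+H_T$. The expected score of any player is $\mathrm E\sum\mu_t$. Hence

$$V_T\le vT+H_T.\tag{5}$$

## 3 A One-Line Algorithm

The player keeps an estimate $p_t$ of $r^*$, starting from $p_1=1/2$, and lobs with probability $p_t$. After the play it sets $g_t=y_t/p_t$ if it lobbed and $g_t=-y_t/(1-p_t)$ if it passed. This is an unbiased estimate of the advantage of lobbing:

$$\mathrm E_t\,g_t=f_L(r_t)-f_P(r_t)=-s\,e_t .$$

It is natural to move $p_t$ in the direction of $g_t$. However, the mean of $g_t$ reflects only the error in $r_t$, and says nothing about the error in $p_t$. We therefore also pull $p_t$ toward $r_t$. With $\Pi$ denoting the nearest point of $[\epsilon,1-\epsilon]$, the update is

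$$p_{t+1}=\Pi\Big(p_t+\frac{h_t}{t}\Big),\qquad h_t=\frac{2}{\sigma}\,g_t+r_t-p_t.\tag{6}$$

The player does not need to know $T$.

**Theorem 3.1** *Let $C=5/(\sigma\epsilon^2)$. Against any matching shoulders opponent satisfying (3), the player (6) has $\mathrm E R_T\le (C+1)H_T$ for every $T$. Moreover, for any $0<\delta<1$, with probability at least $1-\delta$,*

$$R_T\le (C+1)H_T+2C\ln(1/\delta)\qquad\text{for all }T\ge1.$$

**Proof.** Let $u_t=p_t-r^*$ and $\rho_t=v-\mathrm E_t y_t$. By (2), $\rho_t=s\,u_te_t$. By (5), $R_T\le H_T+\sum\rho_t$, so it remains to bound $\sum\rho_t$.

Put $\kappa=2/\sigma-1/s\ge1/\sigma$. Then $\mathrm E_th_t=-2se_t/\sigma+e_t-u_t=-u_t-\kappa s e_t$, and so

$$u_t\,\mathrm E_th_t=-u_t^2-\kappa\rho_t.\tag{7}$$

Since $|g_t|\le1/\epsilon$ and $\sigma\epsilon\le 1$, we have $|h_t|\le G$, where $G=3/(\sigma\epsilon)$. Since $r^*\in[\epsilon,1-\epsilon]$, we have $|u_{t+1}|\le|u_t+h_t/t|$. Lemma 5.1 therefore gives

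$$0\le G^2H_T+\sum(u_t^2+2u_th_t).$$

Writing $M_T=\sum u_t(h_t-\mathrm E_th_t)$ and substituting (7), we obtain

$$2\kappa\sum\rho_t\;\le\;G^2H_T+\Big(2M_T-\sum u_t^2\Big).$$

Note that $G^2/(2\kappa)\le 9/(2\sigma\epsilon^2)\le C$. Since $\mathrm EM_T=0$, the term in parentheses has mean at most 0. Thus $\mathrm E\sum\rho_t\le CH_T$, which is the first claim. By lemma 5.2, with probability at least $1-\delta$ the same term never exceeds $2G^2\ln(1/\delta)$. In that case

$$\sum\rho_t\le C\big(H_T+2\ln(1/\delta)\big)\qquad\text{for all }T,\tag{8}$$

which gives the second claim. □

Taking $\delta=1/T$ gives regret $O(\log T)$ with probability at least $1-1/T$. This is the guarantee of Kilian, Lang and Pearlmutter, whose proof gives the larger failure probability $e^{-\sqrt{\log T}/2}$. Since our bound is uniform in $T$ and $\delta$ is arbitrary, we also have $\limsup R_T/\ln T\le C+1$ almost surely.

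## 4 A Note on the Definition of Regret

There are two other natural readings of the expected cost of a play. One may condition on the shot actually chosen, replacing $\mathrm E_ty_t$ by $\mu_t$. Or one may charge $se_t^2$, the loss per play from staying at the rate $r_t$; this is the quadratic charge used in the analysis of Kilian, Lang and Pearlmutter. The logarithmic bound holds under both readings.

**Corollary 4.1** *In the setting of theorem 3.1, let $\Lambda_T=H_T+2\ln(1/\delta)$. With probability at least $1-2\delta$, for all $T$,*

$$V_T-\sum\mu_t\le(2C+2)\Lambda_T\qquad\text{and}\qquad sTe_{T+1}^2+\sum se_t^2\le(4C+4)\Lambda_T.$$

**Proof.** Let $A=\sum u_te_t$ and $B=\sum(x_t-r^*)e_t$, so that $B-A=\sum e_t(x_t-p_t)$. Apply lemma 5.2 with $w_t=e_t/\sqrt2$, $z_t=\sqrt2\,(x_t-\tfrac12)$ and $G^2=\tfrac12$, and then use (4). With probability at least $1-\delta$, for all $T$,

$$2(B-A)\le\tfrac12\sum e_t^2+\ln(1/\delta)\le B+\tfrac12\Lambda_T .$$

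If (8) also holds, then $sA\le C\Lambda_T$, and so $sB\le 2sA+s\Lambda_T/2\le(2C+1)\Lambda_T$. The first bound now follows from (2) and (5), and the second from (4). □

In particular, the cumulative lob rate almost surely converges to $r^*$, with error $O(\sqrt{(\log T)/T})$.

## 5 Appendix: Two Inequalities

Both lemmas are standard. The first is the calculation behind the logarithmic regret of gradient descent (Hazan, Agarwal and Kale, 2007).

**Lemma 5.1** *If real numbers $w_t,z_t$ satisfy $|w_{t+1}|\le|w_t+z_t/t|$ and $|z_t|\le G$ for all $t\ge1$, then*

$$Tw_{T+1}^2\le G^2H_T+\sum\,(w_t^2+2w_tz_t).$$

**Proof.** Squaring the first hypothesis and multiplying by $t$ gives

$$t\,w_{t+1}^2-(t-1)\,w_t^2\le w_t^2+2w_tz_t+G^2/t.$$

Now sum over $t$. □

The second lemma uses two textbook facts. Hoeffding's (1963) lemma says that if $|z|\le G$, then $\mathrm E\,e^{\lambda(z-\mathrm Ez)}\le e^{\lambda^2G^2/2}$ for all real $\lambda$. Ville's (1939) inequality says that a nonnegative supermartingale starting at 1 ever reaches $1/\delta$ with probability at most $\delta$.

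**Lemma 5.2** *Suppose that $w_t$ is determined by the first $t-1$ plays, that $z_t$ is determined by the first $t$ plays, and that $|z_t|\le G$ for a constant $G>0$. With probability at least $1-\delta$, for all $T$,*

$$2\sum w_t(z_t-\mathrm E_tz_t)-\sum w_t^2\le 2G^2\ln(1/\delta).$$

**Proof.** Call the left side $S_T$, with $S_0=0$. Hoeffding's lemma, applied conditionally with $\lambda=w_t/G^2$, gives $\mathrm E_t\exp\big((S_t-S_{t-1})/(2G^2)\big)\le1$. So $\exp\big(S_T/(2G^2)\big)$ is a nonnegative supermartingale starting at 1, and Ville's inequality gives the claim. □

## References

Abe, N. and Takeuchi, J. (1993). The 'Lob-Pass' Problem and an On-Line Learning Model of Rational Choice. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pp. 422–428.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, *32*(1), 48–77.

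Cutkosky, A. (2019). Anytime Online-to-Batch Conversions, Optimism, and Acceleration. arXiv:1903.00974.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic Regret Algorithms for Online Convex Optimization. *Machine Learning*, *69*, 169–192.

Hiraoka, K. and Amari, S. (1998). Strategy Under the Unknown Stochastic Environment: the Nonparametric Lob-Pass Problem. *Algorithmica*, *22*, 138–156.

Hoeffding, W. (1963). Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kakade, S. M. and Tewari, A. (2008). On the Generalization Ability of Online Strongly Convex Programming Algorithms. In *Advances in Neural Information Processing Systems 21*.

Kilian, J., Lang, K. J., and Pearlmutter, B. A. (1994). Playing the Matching-Shoulders Lob-Pass Game with Logarithmic Regret. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, pp. 159–164.

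Maiti, A., Jamieson, K., and Ratliff, L. J. (2023). On the Limitations and Possibilities of Nash Regret Minimization in Zero-Sum Matrix Games under Noisy Feedback. arXiv:2306.13233.

Takeuchi, J., Abe, N., and Amari, S. (2000). The Lob-Pass Problem. *Journal of Computer and System Sciences*, *61*(3), 523–557.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.

Zhang, Y. (2026). Polylogarithmic Nash Regret in Matrix Games with Bandit Feedback. arXiv:2609.34812.
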